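\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,fullpage,hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Zover}{\overline{\mathcal Z}}
\newcommand{\xih}{\hat{\bm\xi}}
\newcommand{\xit}{\tilde{\bm\xi}}
\newcommand{\Qb}{\bar{\bm Q}}
\newcommand{\qb}{\bar{\bm q}}
\newcommand{\Tb}{\bar{\bm T}}
\newcommand{\hb}{\bar{\bm h}}
\newcommand{\Wb}{\bar{\bm W}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\begin{document}

\title{An Elementary Proof of the Copositive Reformulation of Two-Stage Linear Programs over Wasserstein Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
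Exact copositive reformulations are usually obtained by lifting a problem to the completely positive cone and then dualizing. In this way Hanasusanto and Kuhn showed that a two-stage distributionally robust linear program over a 2-Wasserstein ball is a copositive program under complete recourse, and a limit of copositive programs under sufficiently expensive recourse. We prove their theorem in full without lifting and without conic duality. A quadratic majorant of the recourse function, raised slightly, defines a quadratic form that is strictly positive on the non-zero non-negative solutions of a linear system. Finsler's lemma turns this form into the required copositive matrix. The argument also shows that one scalar can replace all constraint multipliers, and it determines precisely when the reformulation is exact in the absence of complete recourse.
\end{abstract}

\section{Introduction}

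A two-stage decision problem asks for a first decision that is made under uncertainty and a corrective decision that is made once the uncertain data are known. When the distribution of the data is observed only through samples, one may hedge against every distribution within a given Wasserstein distance of the empirical one~\cite{MEK18}. The resulting model optimizes over distributions, and its integrand is itself the value of a linear program. Hanasusanto and Kuhn~\cite[Theorem~5]{HK18} proved that, for the 2-Wasserstein distance, this model is nevertheless captured by a one-parameter family of copositive programs of polynomial size.

Their proof passes through a completely positive program. They decompose its feasible matrices into rank-one terms, following~\cite{Burer09,NTZ11}, and convert these terms into distributions with atoms that escape to infinity. They then return to the copositive side by conic duality, which calls for two constructions of Slater points and a copositive Schur complement lemma. Duality for moment problems, a measurable selection theorem and results on epi-convergence are used along the way.

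This paper gives a proof that needs none of these steps. Its contributions are as follows.
\begin{enumerate}[(i)]
\item We derive all four assertions of \cite[Theorem~5]{HK18} from two short lemmas and two propositions. The only facts taken for granted are linear programming duality, the existence of supergradients for concave functions of one variable, and compactness in $\RR^n$. Unbounded supports, infinite worst-case costs and a zero radius are all covered.
\item We show that the theorem survives when all multipliers of the recourse and support constraints are tied to a single penalty parameter.
\item We show that, at a given first-stage decision, the unperturbed copositive program is exact if the recourse problem is feasible on the whole non-negative orthant, and is infeasible otherwise. We are not aware of an earlier statement of this dichotomy.
\end{enumerate}

Related reformulations in robust and distributionally robust optimization also rely on a completely positive program and its conic dual~\cite{FH24,MGH20,XB18}; see~\cite{BG23} for a survey and~\cite{KK21} for general criteria that close the duality gap. The closest precedents for our approach come from deterministic quadratic programming. Arima, Kim and Kojima~\cite{AKK14} merge the constraints into one quadratic equation with a single multiplier. Cifuentes, Dey and Xu~\cite[Theorem~3]{CDX23} build near-optimal copositive matrices directly from squared homogenized constraints and a small perturbation, and thereby reprove Burer's theorem when the feasible set is bounded or the objective is convex. They also show that the copositive program can be infeasible when both conditions fail, and both may fail for the quadratic programs that arise here.

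Neither of our two lemmas is new. The first is Wasserstein duality~\cite{BM19,GK23,MEK18}, which we prove by the concavity argument of Zhang, Yang and Gao~\cite{ZYG22}. The second is the classical lemma of Finsler~\cite{Finsler37} and Debreu~\cite{Debreu52}, restricted to a cone. What we add is the observation that they fit together: an arbitrarily small increase of the dual variables in the first lemma produces the strict positivity required by the second, even along unbounded directions.

Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:main} proves the theorem. Section~\ref{sec:sharp}, on which the proof does not depend, establishes the dichotomy.

\paragraph{Notation:} We write $[I]=\{1,\dots,I\}$, and we use $\|\cdot\|$ for the Euclidean norm, $\mathbb I$ for an identity matrix and $\mathbf e$ for a vector of ones. A symmetric matrix $\bm M$ is copositive, written $\bm M\succeq_{\mathcal C}\bm 0$, if $\bm z^\top\bm M\bm z\geq0$ for all $\bm z\geq\bm 0$. An infeasible minimization problem has value $+\infty$. Results of~\cite{HK18} are numbered as in its arXiv version.

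\section{Problem Formulation}\label{sec:problem}

Let $\Xi=\{\bm\xi\in\RR^K_+:\bm S\bm\xi\leq\bm t\}$, where $\bm S\in\RR^{J\times K}$, and let $\hat\PP_I$ be the empirical distribution of samples $\xih_1,\dots,\xih_I\in\Xi$. A transportation plan from $\hat\PP_I$ to a distribution $\PP$ on $\Xi$ sends each sample $\xih_i$ to some distribution $\PP_i$ on $\Xi$. The 2-Wasserstein distance is therefore given by
\begin{equation}\label{eq:wass}
d_{\rm W}(\PP,\hat\PP_I)^2=\inf\bigg\{\frac1I\sum_{i\in[I]}\EE_{\PP_i}\big[\|\xit-\xih_i\|^2\big]~:~\PP=\frac1I\sum_{i\in[I]}\PP_i\bigg\}.
\end{equation}
For a radius $\epsilon\geq0$ and a set $\mathcal X\subseteq\RR^{N_1}$, the problem of interest is
\begin{equation}\label{eq:DRO}
V=\inf_{\bm x\in\mathcal X}~\bm c^\top\bm x+\mathcal Z(\bm x),\qquad\text{where}\quad
\mathcal Z(\bm x)=\sup\Big\{\EE_\PP\big[Z(\bm x,\xit)\big]:d_{\rm W}(\PP,\hat\PP_I)\leq\epsilon\Big\}
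\end{equation}
and
\begin{equation}\label{eq:recourse}
Z(\bm x,\bm\xi)=\inf_{\bm y\in\RR^{N_2}}\Big\{(\bm Q\bm\xi+\bm q)^\top\bm y:\bm T(\bm x)\bm\xi+\bm h(\bm x)\leq\bm W\bm y\Big\}.
\end{equation}
Here $\bm T(\bm x)\in\RR^{M\times K}$ and $\bm h(\bm x)\in\RR^M$ are affine in $\bm x$. We use the terminology of~\cite{HK18}.

\begin{defi}[Recourse Conditions]\label{def:recourse}
The recourse is \emph{complete} if $\bm W\bm y^+>\bm 0$ for some $\bm y^+$. It is \emph{sufficiently expensive} if, for each $\bm\xi\in\Xi$, some $\bm p\geq\bm 0$ satisfies $\bm W^\top\bm p=\bm Q\bm\xi+\bm q$.
\end{defi}

As in~\cite{HK18}, sufficiently expensive recourse is a standing assumption, and the support constraints are merged with the recourse data by setting
\[
\Qb=\begin{bmatrix}\bm Q\\\bm S\end{bmatrix},\quad
\qb=\begin{bmatrix}\bm q\\-\bm t\end{bmatrix},\quad
\Tb(\bm x)=\begin{bmatrix}\bm T(\bm x)\\\bm 0\end{bmatrix},\quad
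\hb(\bm x)=\begin{bmatrix}\bm h(\bm x)\\\bm 0\end{bmatrix},\quad
\Wb=\begin{bmatrix}\bm W&\bm 0\\\bm 0&-\mathbb I\end{bmatrix}.
\]
The polyhedron $\mathcal D=\{(\bm\xi,\bm\pi)\in\RR^K_+\times\RR^{M+J}_+:\Wb^\top\bm\pi=\Qb\bm\xi+\qb\}$ consists of the pairs with $\bm\xi\in\Xi$ and $\bm\pi=(\bm p,\bm t-\bm S\bm\xi)$, where $\bm p$ is feasible in the dual of~\eqref{eq:recourse}. Such a $\bm p$ exists for every $\bm\xi\in\Xi$, so linear programming duality gives
\begin{equation}\label{eq:LP}
Z(\bm x,\bm\xi)=\sup_{\bm\pi:\,(\bm\xi,\bm\pi)\in\mathcal D}(\Tb(\bm x)\bm\xi+\hb(\bm x))^\top\bm\pi~\in(-\infty,+\infty]\qquad\forall\bm\xi\in\Xi.
\end{equation}
The expectations in~\eqref{eq:DRO} are well defined in $(-\infty,+\infty]$. Indeed, $Z(\bm x,\cdot)$ is semialgebraic, and it has a quadratic lower bound on $\Xi$ because basic dual solutions grow at most linearly in $\bm\xi$.

\begin{defi}[Quadratic Majorant]
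A pair $(\lambda,\bm v)\in\RR_+\times\RR^I$ is a \emph{majorant at $\bm x$} if
\begin{equation}\label{eq:majorant}
Z(\bm x,\bm\xi)\leq v_i+\lambda\|\bm\xi-\xih_i\|^2\qquad\forall\bm\xi\in\Xi\quad\forall i\in[I].
\end{equation}
For any pair $(\lambda,\bm v)$ we write $B(\lambda,\bm v)=\epsilon^2\lambda+\frac1I\sum_{i\in[I]}v_i$.
\end{defi}

\begin{lem}[Wasserstein Duality]\label{lem:wass}
Every majorant at $\bm x$ satisfies $\mathcal Z(\bm x)\leq B(\lambda,\bm v)$. If $\epsilon>0$ and $\mathcal Z(\bm x)<\infty$, then some majorant attains equality.
\end{lem}
\begin{proof}
For the first claim, integrate~\eqref{eq:majorant} against $\PP_i$, average over $i$, and use~\eqref{eq:wass}.

For the second, let $f(r)$ be the worst-case expectation over the ball of squared radius $r\geq0$. The function $f$ is non-decreasing with $f(0)>-\infty$, and it is concave because mixing two transportation plans mixes both their costs and their expectations. As $f$ is finite at the interior point $\epsilon^2$, it is finite everywhere and has a supergradient $\lambda\geq0$ at $\epsilon^2$. Given any $\bm\xi_1,\dots,\bm\xi_I\in\Xi$, moving each $\xih_i$ to $\bm\xi_i$ costs $r=\frac1I\sum_i\|\bm\xi_i-\xih_i\|^2$, and hence
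\[
\frac1I\sum_{i\in[I]}\Big(Z(\bm x,\bm\xi_i)-\lambda\|\bm\xi_i-\xih_i\|^2\Big)\leq f(r)-\lambda r\leq\mathcal Z(\bm x)-\lambda\epsilon^2.
\]
Let $v_i>-\infty$ be the supremum of the $i$-th summand over $\bm\xi_i\in\Xi$. Then $B(\lambda,\bm v)\leq\mathcal Z(\bm x)$. In particular $\bm v$ is finite, and $(\lambda,\bm v)$ is a majorant by construction.
\end{proof}

\section{Copositive Programming Reformulation}\label{sec:main}

For $\delta\geq0$, the copositive program of~\cite[Theorem~5]{HK18} is
\begin{equation}\label{eq:COP}
V_\delta=\inf_{\bm x\in\mathcal X}~\bm c^\top\bm x+\Zover_\delta(\bm x),
\end{equation}
where, with the abbreviation $\bm\Phi_i=\diag(\bm\phi_i)$,
\begin{equation}\label{eq:inner}
\begin{array}{rcl}
\Zover_\delta(\bm x)=&\inf&\displaystyle\epsilon^2\lambda+\frac1I\sum_{i\in[I]}\Big[s_i+\qb^\top\bm\psi_i-\lambda\|\xih_i\|^2+\qb^\top\bm\Phi_i\qb\Big]\\[4mm]
&\text{s.t.}&\lambda\in\RR_+,\quad s_i\in\RR,\quad\bm\psi_i,\bm\phi_i\in\RR^{N_2+J},\quad\bm M_i\succeq_{\mathcal C}\bm 0\qquad\forall i\in[I],
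\end{array}
\end{equation}
and $\bm M_i$ is the symmetric matrix
\[
\bm M_i=\begin{bmatrix}
\lambda\mathbb I+\Qb^\top\bm\Phi_i\Qb&-\frac12\Tb(\bm x)^\top-\Qb^\top\bm\Phi_i\Wb^\top&-\lambda\xih_i-\frac12\Qb^\top\bm\psi_i\\[1mm]
\ast&\Wb\bm\Phi_i\Wb^\top+\delta\mathbb I&\frac12(\Wb\bm\psi_i-\hb(\bm x))\\[1mm]
\ast&\ast&s_i
\end{bmatrix}.
\]
We take the $i$-th square bracket in~\eqref{eq:inner} as a new variable $v_i$ in place of $s_i$, so that the objective becomes $B(\lambda,\bm v)$. For $\bm z=(\bm\xi,\bm\pi,\tau)$ and $\bm u=\Wb^\top\bm\pi-\Qb\bm\xi$, multiplying out yields
\begin{equation}\label{eq:form}
\bm z^\top\bm M_i\bm z=H_i(\bm z)+\delta\|\bm\pi\|^2+R_i(\bm z),
\end{equation}
where
\begin{align*}
H_i(\bm z)&=v_i\tau^2+\lambda\|\bm\xi-\tau\xih_i\|^2-(\Tb(\bm x)\bm\xi+\tau\hb(\bm x))^\top\bm\pi,\\
R_i(\bm z)&=\tau\bm\psi_i^\top(\bm u-\tau\qb)+\bm u^\top\bm\Phi_i\bm u-\tau^2\qb^\top\bm\Phi_i\qb.
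\end{align*}
Let $G(\bm z)=\|\bm u-\tau\qb\|^2$ be the squared residual of the homogenized equations that define $\mathcal D$. We need two properties of $R_i$. It vanishes wherever $G$ does, and
\begin{equation}\label{eq:penalty}
\bm\phi_i=\rho\mathbf e,\quad\bm\psi_i=-2\rho\qb\qquad\Longrightarrow\qquad R_i=\rho G.
\end{equation}
The first property leads to an upper bound on $\mathcal Z(\bm x)$ and the second to a lower bound.

\subsection{An Upper Bound on \texorpdfstring{$\mathcal Z(\bm x)$}{Z(x)}}

We state the upper bound along sequences, so that it also covers the limit $\delta\downarrow0$.

\begin{prop}[Upper Bound]\label{prop:upper}
If $\bm x_k\to\bm x$ and $0\leq\delta_k\to0$, then $\mathcal Z(\bm x)\leq\liminf_k\Zover_{\delta_k}(\bm x_k)$. In particular, $\mathcal Z(\bm x)\leq\Zover_0(\bm x)$.
\end{prop}
\begin{proof}
Let $L$ be any real number exceeding the limit inferior. Along a subsequence, problem~\eqref{eq:inner} for $(\bm x_k,\delta_k)$ has a feasible solution with $B(\lambda^k,\bm v^k)\leq L$. Evaluating~\eqref{eq:form} at $(\bm\xi,\bm\pi,1)$ gives
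\begin{equation}\label{eq:test}
(\Tb(\bm x_k)\bm\xi+\hb(\bm x_k))^\top\bm\pi-\delta_k\|\bm\pi\|^2\leq v_i^k+\lambda^k\|\bm\xi-\xih_i\|^2\qquad\forall(\bm\xi,\bm\pi)\in\mathcal D.
\end{equation}
Set $\bm\xi=\xih_i$, let $k\to\infty$, and then take the supremum over $\bm\pi$. By~\eqref{eq:LP}, this shows that $\liminf_kv_i^k\geq Z(\bm x,\xih_i)>-\infty$. If $\epsilon=0$, averaging over $i$ already yields $\mathcal Z(\bm x)\leq L$. If $\epsilon>0$, these lower bounds and $B(\lambda^k,\bm v^k)\leq L$ make the sequence $(\lambda^k,\bm v^k)$ bounded. By~\eqref{eq:test} and~\eqref{eq:LP}, any of its cluster points is a majorant at $\bm x$, and Lemma~\ref{lem:wass} again yields $\mathcal Z(\bm x)\leq L$.
\end{proof}

\subsection{A Lower Bound on \texorpdfstring{$\mathcal Z(\bm x)$}{Z(x)}}

For the reverse inequality we must turn a majorant into copositive matrices. The following lemma does this.

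\begin{lem}[Finsler's Lemma on a Cone]\label{lem:finsler}
Let $\mathcal K\subseteq\RR^n$ be a closed cone, not necessarily convex, and let $F$ and $G\geq0$ be quadratic forms. If no non-zero $\bm z\in\mathcal K$ satisfies both $G(\bm z)=0$ and $F(\bm z)\leq0$, then $F+\rho G\geq0$ on $\mathcal K$ for all sufficiently large $\rho$.
\end{lem}
\begin{proof}
The compact sets $\{\bm z\in\mathcal K:\|\bm z\|=1,\ F(\bm z)+\rho G(\bm z)\leq0\}$ shrink as $\rho$ grows, and by hypothesis their intersection is empty. Hence they are empty for all large $\rho$, and the claim follows by homogeneity.
\end{proof}

\begin{prop}[Lower Bound]\label{prop:lower}
If $\delta>0$ or the recourse is complete, then $\Zover_\delta(\bm x)\leq\mathcal Z(\bm x)$ for every $\bm x$.
\end{prop}
\begin{proof}
We may assume that $\mathcal Z(\bm x)<\infty$. Fix $\eta>0$, and suppose first that $\epsilon>0$. Lemma~\ref{lem:wass} provides a majorant with $B(\lambda,\bm v)=\mathcal Z(\bm x)$. Form $H_i$ with this majorant, and set
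\[
F_i(\bm z)=H_i(\bm z)+\eta\tau^2+\eta\|\bm\xi-\tau\xih_i\|^2+\delta\|\bm\pi\|^2.
\]
We claim that $H_i(\bm z)\geq0$ whenever $\bm z\geq\bm 0$ and $G(\bm z)=0$. If $\tau>0$, then $(\bm\xi,\bm\pi)/\tau\in\mathcal D$, and the claim follows from~\eqref{eq:LP} and~\eqref{eq:majorant}. If $\tau=0$, choose $\hat{\bm\pi}_i$ with $(\xih_i,\hat{\bm\pi}_i)\in\mathcal D$, apply the first case to $\bm z+\theta(\xih_i,\hat{\bm\pi}_i,1)$, and let $\theta\downarrow0$. All four terms of $F_i$ are thus non-negative at such points, and so
\begin{equation}\label{eq:key}
\bm z\geq\bm 0,\quad G(\bm z)=0,\quad F_i(\bm z)\leq0\qquad\Longrightarrow\qquad\tau=0,\quad\bm\xi=\bm 0,\quad\delta\bm\pi=\bm 0,\quad\Wb^\top\bm\pi=\bm 0.
\end{equation}
The right-hand side forces $\bm z=\bm 0$. This is immediate if $\delta>0$. Under complete recourse, $\Wb^\top\bm\pi=\bm 0$ means that $\bm\pi=(\bm p,\bm 0)$ with $\bm p\geq\bm 0$ and $\bm W^\top\bm p=\bm 0$, and then $\bm p^\top\bm W\bm y^+=0$ gives $\bm p=\bm 0$.

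By Lemma~\ref{lem:finsler}, there is $\rho\geq0$ such that all $I$ forms $F_i+\rho G$ are non-negative on the non-negative orthant. By~\eqref{eq:form} and~\eqref{eq:penalty}, they are the forms of the matrices $\bm M_i$ for the variables $\lambda+\eta$, $v_i+\eta$, $\bm\phi_i=\rho\mathbf e$ and $\bm\psi_i=-2\rho\qb$. These variables are therefore feasible in~\eqref{eq:inner}, with objective value $\mathcal Z(\bm x)+\eta(1+\epsilon^2)$.

If $\epsilon=0$, take $\lambda=0$ and $v_i=Z(\bm x,\xih_i)$, so that again $B(\lambda,\bm v)=\mathcal Z(\bm x)$, and use $G(\bm z)+\|\bm\xi-\tau\xih_i\|^2$ in place of $G(\bm z)$. The argument then invokes~\eqref{eq:majorant} only at $\bm\xi=\xih_i$, where it holds with equality. The additional penalty raises the final value of $\lambda$ by $\rho$, which does not affect the objective because $\epsilon=0$. In both cases, letting $\eta\downarrow0$ proves the proposition.
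\end{proof}

\subsection{A Copositive Reformulation of Problem \texorpdfstring{\eqref{eq:DRO}}{(2)}}

The two bounds now combine to give the main result.

\begin{thm}[Hanasusanto and Kuhn]\label{thm:main}
Under sufficiently expensive recourse, the following hold for every $\epsilon\geq0$.
\begin{enumerate}[(i)]
\item If the recourse is complete, then~\eqref{eq:COP} with $\delta=0$ is equivalent to~\eqref{eq:DRO}: we have $\Zover_0(\bm x)=\mathcal Z(\bm x)$ for all $\bm x\in\mathcal X$.
\item With or without complete recourse, $V_0\geq V$.
\item For every $\delta>0$ we have $V_\delta\leq V$.
\item If $\mathcal X$ is compact, then $V_\delta\to V$ as $\delta\downarrow0$. If, in addition, $\bm x_k$ minimizes~\eqref{eq:COP} for $\delta=\delta_k$, where $\delta_k\downarrow0$, then every cluster point of $\{\bm x_k\}$ minimizes~\eqref{eq:DRO}.
\end{enumerate}
\end{thm}
\begin{proof}
Assertions (i)--(iii) are immediate from Propositions~\ref{prop:upper} and~\ref{prop:lower}. For~(iv), let $L$ be any real number exceeding $\liminf_{\delta\downarrow0}V_\delta$. There are $\delta_k\downarrow0$ and $\bm x_k\in\mathcal X$ with $\bm c^\top\bm x_k+\Zover_{\delta_k}(\bm x_k)\leq L$, and by compactness we may assume that $\bm x_k\to\bm x\in\mathcal X$. Proposition~\ref{prop:upper} gives $V\leq\bm c^\top\bm x+\mathcal Z(\bm x)\leq L$. Together with~(iii), this shows that $V_\delta\to V$. Likewise, if minimizers $\bm x_k$ converge along a subsequence to $\bm x^\star\in\mathcal X$, then Proposition~\ref{prop:upper} gives $\bm c^\top\bm x^\star+\mathcal Z(\bm x^\star)\leq\lim_kV_{\delta_k}=V$.
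\end{proof}

\begin{coro}[A Single Penalty Parameter]
Theorem~\ref{thm:main} remains valid if the multipliers in~\eqref{eq:inner} are restricted to $\bm\phi_i=\rho\mathbf e$ and $\bm\psi_i=-2\rho\qb$ for all $i\in[I]$, with one decision variable $\rho\geq0$.
\end{coro}
\begin{proof}
The restriction can only increase $\Zover_\delta$, so Proposition~\ref{prop:upper} persists. The solutions constructed in Proposition~\ref{prop:lower} already have the restricted form.
\end{proof}

\begin{rem}[Existence of Minimizers]
The minimizers in~(iv) exist when $\mathcal X$ is non-empty and compact. Indeed, let $\delta>0$. Then~\eqref{eq:inner} is feasible for every $\bm x\in\RR^{N_1}$: take $\bm\psi_i=\bm\phi_i=\bm 0$, use $\bm a^\top\bm\pi\leq\delta\|\bm\pi\|^2+\|\bm a\|^2/(4\delta)$ in~\eqref{eq:form} with $\bm a=\Tb(\bm x)\bm\xi+\tau\hb(\bm x)$, and choose $\lambda=v_i$ large. It is bounded below by~\eqref{eq:test} at $\bm\xi=\xih_i$. As $\bm M_i$ is jointly affine in $\bm x$ and the other variables, $\Zover_\delta$ is a finite convex function on $\RR^{N_1}$ and hence continuous.
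\end{rem}

\begin{rem}[The Robust Case]
If $I=1$ and $\|\bm\xi-\xih_1\|\leq\epsilon$ on $\Xi$, then the ball contains every distribution on $\Xi$, and $\mathcal Z(\bm x)=\sup_{\bm\xi\in\Xi}Z(\bm x,\bm\xi)$. Theorem~\ref{thm:main} thus includes~\cite[Corollary~1]{HK18}.
\end{rem}

\section{Exactness without Complete Recourse}\label{sec:sharp}

Complete recourse entered the proof only once, to conclude from~\eqref{eq:key} that $\bm\pi=\bm 0$. Applying Lemma~\ref{lem:finsler} on a smaller cone replaces this assumption by the weakest possible one.

\begin{thm}[Exact or Infeasible]\label{thm:sharp}
Fix $\bm x\in\mathcal X$. If the recourse problem~\eqref{eq:recourse} is feasible for every $\bm\xi\in\RR^K_+$, then $\Zover_0(\bm x)=\mathcal Z(\bm x)$. Otherwise $\Zover_0(\bm x)=+\infty$.
\end{thm}
\begin{proof}
Let $\mathcal N=\{\bm\nu\geq\bm 0:\Wb^\top\bm\nu=\bm 0\}=\{(\bm p,\bm 0):\bm p\geq\bm 0,\ \bm W^\top\bm p=\bm 0\}$. By Farkas' lemma, followed by scaling and continuity in $\tau$, problem~\eqref{eq:recourse} is feasible for every $\bm\xi\geq\bm 0$ if and only if
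\begin{equation}\label{eq:farkas}
(\Tb(\bm x)\bm\xi+\tau\hb(\bm x))^\top\bm\nu\leq0\qquad\forall\bm\xi\geq\bm 0\quad\forall\tau\geq0\quad\forall\bm\nu\in\mathcal N.
\end{equation}
For $\delta=0$, identity~\eqref{eq:form} shows that adding $\bm\nu\in\mathcal N$ to $\bm\pi$ subtracts the left-hand side of~\eqref{eq:farkas} from $\bm z^\top\bm M_i\bm z$. If~\eqref{eq:farkas} fails, then a large multiple of a violating $\bm\nu$ makes this form negative. Thus no choice of the variables makes $\bm M_i$ copositive.

Now assume~\eqref{eq:farkas}. By Proposition~\ref{prop:upper} it suffices to show that $\Zover_0(\bm x)\leq\mathcal Z(\bm x)$ when $\mathcal Z(\bm x)<\infty$. Let $\Pi$ be the set of all $\bm\pi\geq\bm 0$ whose support does not contain the support of any non-zero $\bm\nu\in\mathcal N$. Being a union of faces of the orthant, $\Pi$ is a closed cone, and $\Pi\cap\mathcal N=\{\bm 0\}$. Moreover, $\Pi+\mathcal N=\RR^{M+J}_+$ by the usual Carath\'eodory reduction: from any non-negative $\bm\pi\notin\Pi$ one can subtract an element of $\mathcal N$ so that the result is non-negative and has smaller support.

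Repeat the proof of Proposition~\ref{prop:lower} with $\delta=0$, but apply Lemma~\ref{lem:finsler} on $\mathcal K=\RR^K_+\times\Pi\times\RR_+$. Implication~\eqref{eq:key} was derived without complete recourse, and for $\bm z\in\mathcal K$ it yields $\bm\pi\in\Pi\cap\mathcal N$, hence $\bm z=\bm 0$. We obtain variables with objective value $\mathcal Z(\bm x)+\eta(1+\epsilon^2)$ for which $\bm z^\top\bm M_i\bm z\geq0$ on $\mathcal K$. By~\eqref{eq:farkas}, adding an element of $\mathcal N$ to $\bm\pi$ does not decrease this form, so every $\bm M_i$ is copositive. Letting $\eta\downarrow0$ proves the claim.
\end{proof}

\begin{ex}
The instance with an infinite gap in~\cite[Example~1]{HK18} has $\Xi=\{1\}$ and the recourse constraint $\xi-1\leq0\cdot y$. Theorem~\ref{thm:sharp} attributes the gap to the points $\xi>1$, although they lie outside the support. In contrast, consider $Z(x,\xi)=\min\{y_1+y_2:y_1-y_2=\xi-x,\ \bm y\geq\bm 0\}$. The equation contributes two opposite rows to $\bm W$, so the recourse is not complete in the sense of Definition~\ref{def:recourse}. It is sufficiently expensive and always feasible, however, and the copositive program with $\delta=0$ is therefore exact.
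\end{ex}

\end{document}
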